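# Order of Growth Is Necessary for Near-Optimal Online Optimization with Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an online learner that pays hitting and movement costs and sees the next $w$ hitting costs in advance. Lin, Goel and Wierman showed that an order of growth condition and an approximate triangle inequality suffice for a competitive ratio of $1+O(1/w)$, even without convexity. We ask: *can predictions make a learner near-optimal on any class of costs that violates the order of growth condition?* We show that they cannot, for every translation-invariant class of coercive hitting costs and every movement cost $\|x-y\|^p$. The only exceptions occur at $p=1$, for a family of norms that we identify exactly. Thus either the optimal ratio is $1+O(1/w)$, or it stays at least $1+\varepsilon$ for all $w$, where $\varepsilon>0$ does not depend on the class. For Euclidean movement, the growth constant determines the window needed to get below $1+\varepsilon$, up to absolute constants. We also show that the approximate triangle inequality cannot be dropped. Finally, for norm movement costs, no class closed under translations and reflection beats the rate $1/w$ unless the Lipschitz envelopes of its costs are convex.

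## 1 Introduction

In online optimization with movement costs, a learner chooses points $x_1,x_2,\ldots\in\mathbb R^d$ and pays $f_t(x_t)+c(x_t,x_{t-1})$ in round $t$. With a prediction window of length $w$, it sees $f_t,\ldots,f_{t+w-1}$ before choosing $x_t$. For some classes of costs, a long window brings the competitive ratio arbitrarily close to one. For others, such as Convex Body Chasing, it brings no improvement.

Lin, Goel and Wierman [1] gave a general explanation of the positive cases. They assume that each hitting cost dominates a fixed multiple of the cost of moving to its minimizer (Condition I), and that movement costs obey an approximate triangle inequality (Condition II). Under these assumptions their algorithm, Randomized Synchronized Fixed Horizon Control (SFHC), is $(1+O(1/w))$-competitive. They did not prove that the conditions are necessary.

One hard problem violating Condition I does not settle necessity. Another class might violate it and still admit near-optimal algorithms, perhaps through a different mechanism or at a slower rate. A converse must rule this out for *every* class, using only the functions that the class happens to contain.

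### Contributions of this paper

Our main result (Theorem 1) is such a converse. Let $c=\|x-y\|^p$. When $p=1$, exclude the norms having a *spear vector*, for which we show that the converse is false. For each translation-invariant class, if any randomized algorithm with any finite window has ratio below a fixed $1+\varepsilon$, then Condition I holds throughout the class. It follows that SFHC converges to the optimum whenever any algorithm does, and that convergence is never slower than $1/w$.

The proof treats two ways in which Condition I can fail. A function may descend too slowly toward its minimum. We exclude this for general movement costs satisfying Condition II, without an invariance assumption (Theorem 2). Alternatively, its near-minimizers may be too widely spread. We exclude this using translates of that one function.

We complement the characterization with two results. Condition II is needed even when Condition I holds (Proposition 1). For norm movement costs, a single loss with a non-convex Lipschitz envelope, together with its translates and reflections, forces a ratio of $1+\Omega(1/w)$ (Theorem 3).

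### Related literature

The closest work is [1], whose upper bound we use unchanged. Stronger curvature assumptions give exponentially decaying error in $w$ [2, 3]. Without predictions, growth conditions have been studied in [4, 5], and [5] recently determined the optimal ratio for convex costs with quadratic growth. These results concern classes defined by a prescribed condition. They do not show that good performance forces the condition.

Earlier proofs that predictions do not help transfer a known lower bound, by repeating requests [1], inserting zero functions [6], or dividing functions into small pieces [7]. They need a class that is already known to be hard and that permits the relevant operation. Neither is available here.

We use several standard ideas: Yao's averaging argument, an unknown stopping time as in ski rental [8], repeated descent to obtain an error bound, and hidden continuations as in set chasing [9]. Gated sets come from [10], and spear vectors from [11, 12].

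## 2 Problem Formulation

A *movement cost* is a symmetric, lower semicontinuous function $c:\mathbb R^d\times\mathbb R^d\to[0,\infty)$ that vanishes on the diagonal and is bounded on bounded sets. A *hitting cost* is a function $f:\mathbb R^d\to[0,\infty]$ that is finite somewhere and has compact sublevel sets. A class $\mathcal F$ of hitting costs is *translation-invariant* if it contains every translate of each member. An example is the tracking problem $f_t(x)=f(x-v_t)$ for one fixed loss $f$.

An instance consists of any $x_0\in\mathbb R^d$ and any finite sequence from $\mathcal F$. The learner knows $\mathcal F$, and sees the end of the sequence when it enters the window. Let $\rho_w(\mathcal F)$ be the infimum of those $\rho\ge1$ for which some randomized algorithm with window $w$ satisfies
$$\mathbb E\,cost(ALG)\le\rho\cdot cost(OPT)$$
on every instance. The adversary is oblivious and, as in [1], there is no additive constant. The ratio $\rho_w$ is non-increasing in $w$.

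For symmetric $c$, the conditions of [1] read as follows.

**Condition I: Order of Growth.** There is $\lambda>0$ such that each $f\in\mathcal F$ has a minimizer $v$ with $f(x)\ge2\lambda c(x,v)$ for all $x$.

**Condition II: Approximate Triangle Inequality.** There is $\eta\ge1$ such that $c(x,z)\le\eta(c(x,y)+c(y,z))$ for all $x,y,z$.

Repeated bisection turns Condition II into
$$c(x_0,x_n)\le\eta^{\lceil\log_2n\rceil}\sum_{t=1}^nc(x_t,x_{t-1}).\tag{1}$$
We write $q=1+\log_2\eta$. For $c=\|x-y\|^p$ we take $\eta=\max(1,2^{p-1})$, so $q=\max(1,p)$.

Randomized SFHC draws a residue modulo $w$ uniformly. It follows the cheapest path that visits the minimizer $v_t$ at all times with that residue.

**Theorem A** ([1, Theorem 4]). *Under Conditions I and II, for $w\ge2$, Randomized SFHC has competitive ratio at most $1+\frac1w\max(\eta/\lambda,\,2(\eta-1))$.*

The proof only replaces points of an optimal path by minimizers, so it also covers hitting costs that take the value $\infty$.

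Our lower bounds use the following observation.

**Lemma 1.** *Given finitely many instances and $\rho>\rho_w(\mathcal F)$, some deterministic algorithm with window $w$ has total cost on them at most $\rho$ times their total optimal cost.*

*Proof.* Sum the randomized guarantee over the instances, and fix random bits for which the total is at most its expectation. ∎

A *test* consists of a time $t_0$ and finitely many instances sharing their initial point and their first $t_0+w$ hitting costs. Let $\mathrm{off}$ be the sum of their optimal costs. Let $\mathrm{on}$ be the least total cost of paths, one per instance, that agree through time $t_0$. Lemma 1 gives
$$\mathrm{on}\le\rho\cdot\mathrm{off}\qquad\text{for every }\rho>\rho_w(\mathcal F).\tag{2}$$

## 3 Are the conditions necessary?

A unit vector $e$ is a *spear vector* if
$$\max(\|x+e\|,\|x-e\|)=1+\|x\|\quad\text{for all }x.$$
The real line, $\ell_1$ and $\ell_\infty$ have spear vectors. Strictly convex norms in dimension at least two do not.

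**Theorem 1.** *Let $c(x,y)=\|x-y\|^p$ for a norm on $\mathbb R^d$ and $p>0$. If $p=1$, assume that the norm has no spear vector. There is $\varepsilon>0$ such that, for every translation-invariant class $\mathcal F$, the following are equivalent.*

*(i) $\mathcal F$ satisfies Condition I.*

*(ii) Randomized SFHC is $(1+O(1/w))$-competitive on $\mathcal F$.*

*(iii) $\rho_w(\mathcal F)<1+\varepsilon$ for some $w$.*

*If $p\le1$, then (iii) at window $w$ gives Condition I with $\lambda=1/(Kw)$, where $K$ is independent of $\mathcal F$ and $w$. When $p\ne1$, the constants depend only on $p$. For $p=1$ and the Euclidean norm with $d\ge2$, they are absolute.*

*If instead $p=1$ and the norm has a spear vector, some translation-invariant class violates Condition I and has $\rho_1=1$.*

To interpret the theorem, consider Euclidean movement with $d\ge2$, and let $\lambda^*$ be the supremum of the valid constants in Condition I. Theorems 1 and A show that the shortest window achieving a ratio below $1+\varepsilon$ has length $\Theta(1+1/\lambda^*)$, uniformly over classes and dimensions. If any algorithm achieves such a ratio with window $w_0$, then SFHC achieves $1+O(w_0/w)$ for all $w\ge2$.

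The theorem also decides individual tracking problems. With Euclidean movement, no window gives near-optimal cost for the squared, Huber or Cauchy loss. With squared Euclidean movement, the same holds for every coercive Lipschitz loss.

We prove Theorem 1 in Sections 4 and 5. The second condition can be handled directly.

**Proposition 1.** *Let $d\ge2$ and $c(x,y)=\psi(\|x-y\|_2)$, with $\psi$ non-decreasing and positive on $(0,\infty)$. Suppose Condition II fails. For each $\lambda>0$, the class of all hitting costs satisfying Condition I with constant $\lambda$ has $\rho_w=\infty$ for every $w$.*

*Proof.* The ratio $\psi(\sqrt2r)/\psi(r)$ is unbounded, since a bound $C$ would give Condition II with $\eta=C^2$.

Start at the center of a square of side $r$. For $w+1$ rounds, alternately allow only its two top corners and only its two bottom corners, at hitting cost $2\lambda\psi(r)$. In the next round continue the alternation, but allow only the left corner in one instance and only the right corner in another. This is a test with $t_0=1$.

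Each optimum is at most $(w+2)(1+2\lambda)\psi(r)$. Of two paths with the same first point, one must switch between left and right, and hence cross a diagonal. So $\mathrm{on}\ge\psi(\sqrt2r)$, and (2) proves the claim. ∎

## 4 Hitting costs with shallow slopes

In this section $c$ is any movement cost satisfying Condition II, and $\mathcal F$ need not be translation-invariant. Set
$$N=\lceil20\eta^5\rceil,\qquad\varepsilon_1=\frac1{2000N^3},\qquad T_0=60N^2w.$$

**Theorem 2.** *There is $K=K(\eta)$ such that the following holds whenever $\rho_w(\mathcal F)<1+\varepsilon_1$. Every $f\in\mathcal F$ with exactly one zero satisfies Condition I with $\lambda=1/(Kw^q)$. Every $f\in\mathcal F$ with no zero satisfies it with some $\lambda>0$ depending on $f$.*

Thus, for losses that vanish exactly at their target, Condition I characterizes near-optimality under all such movement costs. This includes the norms excluded from Theorem 1.

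Throughout the section, assume $\rho_w(\mathcal F)<1+\varepsilon_1$. Fix $f\in\mathcal F$ and a starting point $y$, and let $V(T)$ be the optimal cost of serving $T$ copies of $f$. If a path of length $t$ costs $C$ and visits a point of hitting cost $\mu$, then repeating that point gives
$$V(t+s)\le C+s\mu.\tag{3}$$
In particular, $V(t)/t$ is non-increasing, while $V(t)$ is non-decreasing.

The main step shows that once $V$ grows quickly on a time scale beyond the window, it must continue to do so.

**Lemma 2.** *If $T$ is a positive multiple of $T_0$ and $V(4T)\ge2V(T)$, then $V(16T)\ge2V(4T)$.*

*Proof.* Suppose not. Choose units so that $V(4T)=1$. Then $V(T)\le1/2$ and $V(16T)<2$.

For $0\le i\le15N$, put $t_i=T+iT/N$ and consider the instance with $t_i+w$ copies of $f$. Its optimum is at most $V(t_i)+2w/T\le4$. By Lemma 1, some deterministic algorithm exceeds each of these optima by at most $4(15N+1)\varepsilon_1\le64N\varepsilon_1$.

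Let $x_1,x_2,\ldots$ be its path on the longest instance, and let $C(t)$ be the cost of the first $t$ rounds. The algorithm follows this path through time $t_i$ on instance $i$. Hence
$$C(t_i)\le V(t_i)+\frac{2w}T+64N\varepsilon_1\le V(t_i)+\delta,\qquad\delta=\frac1{15N^2}.$$

We first show that the path moves little. Let $\mu_i=\min_{1\le t\le t_i}f(x_t)$. By (3),
$$C(t_{i+1})-C(t_i)\le(T/N)\mu_i+\delta.$$
The hitting cost in these rounds is at least $(T/N)\mu_{i+1}$. Subtracting and summing, the movement cost during $(T,16T]$ is at most
$$\frac TN\mu_0+15N\delta\le\frac{C(T)+1}N\le\frac2N.$$

We now speed the path up. Since $C(16T)-C(4T)\le1+\delta$, some $t^*\in(4T,16T]$ has $f(x_{t^*})\le(1+\delta)/(12T)$. Among the times in $(T,t^*)$, keep the residue class modulo $32$ of least total hitting cost. Follow $x$ through time $T$, visit the kept points in order, and then remain at $x_{t^*}$ until time $4T$. There is enough time, since at most $15T/32+1$ points were kept. By (1), this path costs at most
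$$\Big(\frac12+\delta\Big)+\frac{2\eta^5}N+\frac{2+\delta}{32}+\frac{1+\delta}4\le0.9125+2\delta<1.$$
This contradicts $V(4T)=1$. ∎

Next we deduce growth away from a set of near-minimizers. Fix a minimizer $v$ of $f$, and define
$$m=f(v),\quad R=\sup_{f(x)\le8m}c(x,v),\quad h=\max\big(16m,\sqrt{mR/w}\big),\quad Z=\{f\le h\}.$$

**Lemma 3.** *There is $K_1=K_1(\eta)$ such that $\min_{z\in Z}c(y,z)\le K_1w^qf(y)$ for all $y$.*

*Proof.* We may assume $h<f(y)<\infty$. Write $T_j=4^jT_0$, $V_j=V(T_j)$ and $r_j=V_j/T_j$. We claim that
$$r_1<f(y)/2.\tag{4}$$
If $V_1<2V_0$, this follows from $r_0\le f(y)$. Otherwise Lemma 2 gives $V_{j+1}\ge2V_j$ for all $j$. Since $r_1\le r_0$, it then suffices to prove $r_0\le h/2$.

If $m=0$, the numbers $V_j$ are bounded by $c(y,v)$, so $V_0=0$. Suppose $m>0$. Since $r_j\to m$, there is a first $j$ with $r_j<8m$. If $j=0$, we are done. Otherwise $r_j\ge r_{j-1}/2\ge4m$.

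An optimal path of length $T_j$ visits $\{f<8m\}$. Let it jump from there to $v$ and stay until time $4T_j$. Every round it replaces cost at least $m$, so
$$2V_j\le V_{j+1}\le V_j+R+3T_jm\le\tfrac74V_j+R.$$
Thus $V_j\le4R$. The sequence $V_i^2/T_i$ is non-decreasing, which gives
$$T_0r_0^2\le V_jr_j\le32mR.$$
Hence $r_0\le h/2$, proving (4).

By (4), an optimal path of length $4T_0$ costs less than $2T_0f(y)$ and visits a point $y'$ with $f(y')<f(y)/2$. By (1), $c(y,y')\le Af(y)$, where $A=\eta(4T_0)^q$.

Iterate this step from $y_0=y$, stopping on reaching $Z$. Then $c(y_j,y_{j+1})\le2^{-j}Af(y)$. Group the steps into consecutive blocks of sizes $1,2,4,\ldots$. Applying (1) inside blocks and Condition II between them gives, for every $n$,
$$c(y,y_n)\le Af(y)\sum_{i\ge0}\eta^{2i+1}2^{2-2^i}.$$
The series converges, so this proves the lemma if the iteration stops. If it does not stop, a subsequence converges to a zero of $f$, and lower semicontinuity of $c$ finishes the proof. ∎

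*Proof of Theorem 2.* If $f$ has exactly one zero, then $Z=\{v\}$ and Lemma 3 is the claim. In general, put $D=\sup_{z,z'\in Z}c(z,z')<\infty$. Then
$$c(y,v)\le\eta\big(K_1w^qf(y)+D\big).\tag{5}$$
If $m>0$, use $D\le(D/m)f(y)$. ∎

## 5 Hitting costs with flat bottoms

We now prove Theorem 1. Theorem A gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate. The counterexample for spear vectors is in Appendix A.

Assume (iii), with $\varepsilon\le\varepsilon_1$ to be chosen. It suffices to find $L\ge1$ such that
$$D\le Lwh\qquad\text{for every }f\in\mathcal F.\tag{6}$$
Indeed, $R\le D$, so (6) implies $D\le16Lwm$ or $D\le L\sqrt{wmD}$. In both cases $D\le16L^2wm\le16L^2wf(y)$. Then (5) gives Condition I with
$$\frac1{2\lambda}=\eta\,(K_1w^q+16L^2w).\tag{7}$$

We will need to force the learner toward a chosen point $u$ using only translates. Given a nonempty compact set $S$, choose $z^1,\ldots,z^{2d}\in S$ maximizing the functionals $x\mapsto\pm x_i$. The *pin cycle at $u$* is the sequence of sets $S+u-z^j$. Each contains $u$, and
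$$\max_j\operatorname{dist}(x,S+u-z^j)\ge\nu\|x-u\|\tag{8}$$
for a constant $\nu>0$ depending on the norm. To see this, choose the signed coordinate in which $x-u$ is largest. Every point of the corresponding translate is at $\ell_\infty$-distance at least $\|x-u\|_\infty$ from $x$.

For a function $g$ with minimizer set $S$, the pin cycle at $u$ consists of the functions $g(\cdot-u+z^j)$.

### 5.1 Metric movement costs

Let $p\le1$, so $c$ is a metric and $q=1$. We first consider chasing translates of a set, where a path must visit each requested set and pays only movement.

A *set test* for $Z$ is an initial point and a list of equally long sequences of translates of $Z$, each beginning with $Z$. Define $\mathrm{off}$ and $\mathrm{on}$ as before, requiring the online paths to share their first point.

**Lemma 4.** *Suppose $p<1$, or $p=1$ and the norm has no spear vector. There is an integer $k$ such that every compact $Z$ of diameter one has a set test with at most $k$ sequences, each of length at most $k$, for which*
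$$\mathrm{off}\le k,\qquad\mathrm{on}\ge\mathrm{off}+1/k.$$
*For $p<1$, $k$ depends only on $p$. For $p=1$ and the Euclidean norm, $k=15$ suffices.*

*Proof.* We treat the two dimension-free cases here and the other norms in Appendix A. Choose $a,b\in Z$ at distance one, put $e=b-a$, and use the sequences $(Z,Z-e)$ and $(Z,Z+e)$. They can be served by staying at $a$ and at $b$, respectively.

*The case $p<1$.* Translate so that $a=0$. Choose a linear functional $\pi$ of norm one with $\pi(e)=1$. Since $Z$ has diameter one, $\pi(Z)\subseteq[0,1]$. Start at distance $r+1$ from $a$. Then $\mathrm{off}\le2(r+2)^p$. Two paths with common first point $y\in Z$ cost at least
$$2r^p+\pi(y)^p+(1-\pi(y))^p\ge2r^p+1.$$
For large $r=r(p)$, the difference is at least $1/2$.

*The Euclidean case.* Translate so that $a=-e/2$ and $b=e/2$. Choose a unit vector $n\perp e$. The width of $Z$ in direction $n$ is at most one, so after possibly negating $n$ we have $\langle y,n\rangle\le1/2$ on $Z$. Start at $3n$, giving $\mathrm{off}\le\sqrt{37}$.

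The sets $Z\pm e$ lie in the unit balls about $\pm3e/2$. If the common first point $y$ has $\langle y,n\rangle=t$, the two paths cost at least
$$2(3-t)+\|y-\tfrac32e\|+\|y+\tfrac32e\|-2\ \ge\ 4-2t+\sqrt{9+4t^2}.$$
This decreases in $t$, so $\mathrm{on}\ge3+\sqrt{10}>\sqrt{37}+1/15$. ∎

*Proof of (6) for $p\le1$.* Take $\varepsilon=\min(\varepsilon_1,1/(2k^2+1))$, and suppose $D>0$. By scaling, $Z$ has a set test with $\mathrm{off}_Z\le kD$ and $\mathrm{on}_Z\ge\mathrm{off}_Z+D/k$.

Put $n=\lceil2K_1w\rceil$. Replace each request $Z+a$ by a block of $n+w$ copies of $f(\cdot-a)$, and take $t_0=n$. The resulting test has
$$\mathrm{off}\le\mathrm{off}_Z+k^2(n+w)h.$$

Consider paths that agree through $t_0$. Let $H$ be a path's hitting cost in the first $n$ rounds of a block. One of these rounds has hitting cost at most $H/n$. By Lemma 3, the path is then within $c$-distance $H/2$ of the requested translate of $Z$. A detour to that set and back costs at most $H$. Making these detours, identically for all paths in the first block, shows that $\mathrm{on}\ge\mathrm{on}_Z$.

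If $h\le D/(2k^3(n+w))$, we obtain $\mathrm{on}\ge(1+1/(2k^2+1))\,\mathrm{off}$ and $\mathrm{on}>0$, contradicting (2). Hence (6) holds with $L=4k^3(K_1+1)$. Equation (7) gives $\lambda=1/(Kw)$. ∎

### 5.2 Superlinear movement costs

For $p>1$, dividing a move into small steps saves cost, and the preceding construction no longer applies. We instead use translations to share one move between two offline paths. Put
$$\alpha=1-2^{1-p},\qquad\theta=\frac{1+\alpha}{1+2\alpha}<1.$$
We first treat a function with an exactly flat bottom.

**Lemma 5.** *Let $g$ be a hitting cost whose zero set $S$ has at least two points. Suppose $g\ge\kappa\operatorname{dist}(\cdot,S)^p$ for some $\kappa>0$. For every $w$ and every $\rho\in[1,1/\theta)$, some test made of translates of $g$ has $\mathrm{on}>\rho\cdot\mathrm{off}$.*

*Proof.* For each $r\ge0$ there is $\kappa_r\in(0,1]$ with the following property. Starting from $x$, serving $r$ arbitrary rounds and then a pin cycle at $u$ costs at least
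$$\kappa_r\|x-u\|^p.\tag{9}$$
Indeed, by (8), some function in the cycle has its zero set at distance at least $\nu\|x-u\|$ from $x$. In that round the path is at least half this distance from $x$ or from the zero set. Apply (1) in the first case and the growth of $g$ in the second.

For $y,z\in S$, define two infima over finite paths from $y$ to $z$.

- $\Delta(y,z)$ is the infimum of the cost when all rounds use $g$.
- $U(y,z)$ is the infimum when the path serves any number of copies of $g$, followed by any number of pin cycles at $z$.

Reversal and concatenation show that $\Delta$ is symmetric and obeys the triangle inequality. Replacing the pin cycles by one jump to $z$, and using (9), shows that $U\ge\kappa_0\Delta$.

*Case 1: $\Delta(z,z')=0$ for some $z\ne z'$.* Start at $z$ and present $n+w$ copies of $g$, followed by a pin cycle at either $z$ or $z'$. Take $t_0=n$. As $n\to\infty$, we have $\mathrm{off}\to0$. By (9), $\mathrm{on}\ge\kappa_w2^{1-p}\|z-z'\|^p$ for every $n$. This proves the lemma.

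*Case 2: $\Delta$ is positive on distinct pairs.* Put
$$\sigma=\inf_{y\ne z}\frac{U(y,z)}{\Delta(y,z)}\ge\kappa_0.$$
Fix $\delta>0$. Choose $z'\ne z$ with $U(z',z)<(1+\delta)B$, where $B=\sigma\Delta(z',z)>0$. The triangle inequality for $\Delta$ gives
$$U(y,z)+U(y,z')\ge B\qquad\text{for all }y\in S.\tag{10}$$

We construct an opening sequence on which two paths reach $z$ and $z'$ at total cost at most $\theta(1+\delta)B$. Take a path $x_0=z',\ldots,x_n=z$ from the definition of $U(z',z)$, with movement cost $M$, hitting cost $H$ and $M+H<(1+\delta)B$. Let $g_1,\ldots,g_n$ be its hitting costs, and put $g_0=g$. Every $g_t$ vanishes at $z$.

Set $a_t=(z'-x_t)/2$. Start at $(z+z')/2$, and present $g_t(\cdot-a_t)$ in the order $t=n-1,\ldots,0$. The two paths
$$z+a_t\qquad\text{and}\qquad x_t+a_t$$
have this starting point and end at $z$ and $z'$. Each has movement cost $2^{-p}M$, and their hitting costs are $0$ and $H$. Together they cost $(1-\alpha)M+H$.

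Alternatively, first delete the intermediate rounds of whichever parity has the larger hitting cost. The shortened path has hitting cost at most $H/2$ and movement cost at most $2^{p-1}M$. The same construction then costs at most $M+H/2$. The better opening costs at most
$$\frac{[(1-\alpha)M+H]+2\alpha[M+H/2]}{1+2\alpha}=\theta(M+H).$$

After this opening, present $J+w$ copies of $g$, followed by $J$ pin cycles at either $z$ or $z'$. Let $t_0$ be the end of the first $J$ copies. The two offline paths pay nothing further, so $\mathrm{off}\le\theta(1+\delta)B$.

Now consider two paths that agree through $t_0$ and have total cost at most $B$. In one of the $J$ common rounds using $g$, the hitting cost is at most $B/J$. The common position is then within $o(1)$ of some $y\in S$, as $J\to\infty$. Starting the rest of each path from $y$ changes its cost by $o(1)$, because step lengths are at most $B^{1/p}$.

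Each path also has a pin cycle of cost at most $B/J$. By (9), it can instead jump to its target at the start of that cycle, stay there, and stop after the cycle, at cost $o(1)$. The two original paths therefore cost at least
$$U(y,z)+U(y,z')-o(1)\ge B-o(1),$$
by (10). Taking $\delta$ small and then $J$ large completes the proof. ∎

*Proof of (6) for $p>1$.* Take $\varepsilon=\min(\varepsilon_1,1/\theta-1)$. If no $L$ satisfies (6), there are $f_n\in\mathcal F$ with $D_n>0$ and $h_n/D_n\to0$. Rescale them by
$$g_n(x)=\frac{f_n(v_n+D_n^{1/p}x)}{D_n},\qquad S_n=\frac{Z_n-v_n}{D_n^{1/p}}.$$
Each $S_n$ contains $0$ and has diameter one. We have $g_n\le h_n/D_n$ on $S_n$. By Lemma 3, $g_n\ge\kappa\operatorname{dist}(\cdot,S_n)^p$ with $\kappa=1/(K_1w^p)$.

Pass to a subsequence along which $S_n\to S$ in Hausdorff distance. By compactness of epi-convergence [13, Chapter 7], a further subsequence has a lower semicontinuous limit $g$ with these properties:

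- $\liminf g_n(x_n)\ge g(x)$ whenever $x_n\to x$;
- each $x$ has a sequence $x_n\to x$ with $g_n(x_n)\to g(x)$.

Thus $g=0$ on $S$ and $g\ge\kappa\operatorname{dist}(\cdot,S)^p$. Choose $\rho\in(\rho_w(\mathcal F),1/\theta)$, take the test from Lemma 5, and replace $g$ by $g_n$ in it.

The second property, applied to each point of the optimal paths, gives $\limsup\mathrm{off}_n\le\mathrm{off}$. Paths of fixed length and bounded cost are bounded, so the first property gives $\liminf\mathrm{on}_n\ge\mathrm{on}$. Hence $\mathrm{on}_n>\rho\cdot\mathrm{off}_n$ for large $n$. Undoing the scaling contradicts (2). ∎

This completes the proof of Theorem 1.

## 6 Non-convex hitting costs

Theorem 1 shows that convergence is never slower than $1/w$. We now show that non-convexity prevents it from being faster. For $c(x,y)=\|x-y\|$, define the Lipschitz envelope
$$\tilde f(x)=\min_z\big(f(z)+2\|x-z\|\big).$$
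This is the cost of serving $f$ by a round trip from $x$. It equals $f$ whenever $f$ is $2$-Lipschitz.

**Theorem 3.** *Let $c(x,y)=\|x-y\|$ for any norm. Suppose $\mathcal F$ contains all translates of $f(x)$ and of $f(-x)$, where $\tilde f$ is not convex. Then there is $b>0$ such that $\rho_w(\mathcal F)\ge1+b/w$ for all $w$.*

For such a class, if it is translation-invariant and the norm has no spear vector, the order of $\rho_w-1$ is now determined. It is $\Theta(1/w)$ when Condition I holds, and it is bounded away from zero otherwise.

The proof, in Appendix B, alternates a translate of the loss with its reflection to create a set of equally good stationary positions. Brouwer's theorem then shows that, from some initial point, no one of these positions suits every continuation.

## 7 Concluding Remarks

The order of growth condition of [1] is the exact boundary of near-optimality for translation-invariant classes and powers of norms, apart from the identified exceptions.

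Both structural assumptions in Theorem 1 are needed. Under Euclidean movement, the class consisting of the indicator of one fixed ball has ratio one. The translates of the non-coercive loss $|x_1|$ in the plane reduce to a problem on the line to which Theorem A applies. Both classes violate Condition I.

We have not optimized $\varepsilon$, and our value is very small. For $p>1$, our quantitative bound on $\lambda$ covers only losses with a unique zero. It remains open to characterize arbitrary classes under norms with spear vectors, to treat asymmetric movement costs, and to allow an additive constant in the competitive ratio.

## References

[1] Y. Lin, G. Goel and A. Wierman. Online optimization with predictions and non-convex losses. arXiv:1911.03827, 2019.

[2] Y. Li, G. Qu and N. Li. Online optimization with predictions and switching costs: Fast algorithms and the fundamental limit. arXiv:1801.07780, 2018.

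[3] Y. Lin, Y. Hu, H. Sun, G. Shi, G. Qu and A. Wierman. Perturbation-based regret analysis of predictive control in linear time varying systems. arXiv:2106.10497, 2021.

[4] L. Zhang, W. Jiang, S. Lu and T. Yang. Revisiting smoothed online learning. arXiv:2102.06933, 2021.

[5] L. He, S. Yang, W. Jiang and L. Zhang. Optimal competitive ratios for chasing convex functions with quadratic growth. arXiv:2611.08078, 2026.

[6] N. Chen, A. Agarwal, A. Wierman, S. Barman and L. Andrew. Online convex optimization using predictions. arXiv:1504.06681, 2015.

[7] S. Albers and J. Quedenfeld. Optimal algorithms for right-sizing data centers. arXiv:1807.05112, 2018.

[8] A. Karlin, M. Manasse, L. McGeoch and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 1994.

[9] J. Friedman and N. Linial. On convex body chasing. *Discrete & Computational Geometry*, 1993.

[10] A. Dress and R. Scharlau. Gated sets in metric spaces. *Aequationes Mathematicae*, 1987.

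[11] M. A. Ardalani. Numerical index with respect to an operator. *Studia Mathematica*, 2014.

[12] V. Kadets, M. Martín, J. Merí and A. Pérez. Spear operators between Banach spaces. arXiv:1701.02977, 2017.

[13] R. T. Rockafellar and R. Wets. *Variational Analysis*. Springer, 1998.

## A Norms with and without spear vectors

A point $y\in Z$ is a *gate* for $x$ if $\|x-u\|=\|x-y\|+\|y-u\|$ for all $u\in Z$. The set $Z$ is *gated* if every point has a gate.

**Lemma 6.** *If a compact gated set has more than one point, the norm has a spear vector.*

*Proof.* Let $x$ lie on a segment between $u,u'\in Z$, and let $y$ be its gate. Then
$$\|u-u'\|=\|x-u\|+\|x-u'\|\ge2\|x-y\|+\|u-u'\|.$$
So $x=y$, and $Z$ is convex. Translate it so that $0$ lies in its relative interior, and let $E=\operatorname{span}Z$.

Take the largest Euclidean ball of $E$ centered at $0$ and contained in $Z$. Let $z$ be a point where it touches the relative boundary. The closed cone generated by $z-Z$ contains a closed half-space of $E$.

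Choose $x_n\in E\setminus Z$ converging to $z$. Their gates $y_n$ also converge to $z$. Along a subsequence, $e_n=(x_n-y_n)/\|x_n-y_n\|$ converges to a unit vector $e\in E$. Equality in the triangle inequality is preserved when either vector is multiplied by a positive scalar. Hence
$$\|e_n+y_n-u\|=1+\|y_n-u\|\quad\text{for all }u\in Z.$$
Taking limits and scaling again, $\|e+x\|=1+\|x\|$ throughout that half-space. Thus $e$ is a spear vector of $E$.

Finally, fix $t>0$ with $\pm te\in Z$. For any $x\in\mathbb R^d$ with gate $y$,
$$\max_\pm\|x\pm te\|=\|x-y\|+\max_\pm\|y\pm te\|=\|x-y\|+\|y\|+t=\|x\|+t.$$
By homogeneity, $e$ is a spear vector of $\mathbb R^d$. ∎

*Proof of Lemma 4 for the remaining norms.* By Lemma 6, some $x_0$ has no gate in $Z$. For each $y\in Z$, the non-negative quantity $\|x_0-y\|+\|y-u\|-\|x_0-u\|$ is therefore positive for some $u\in Z$. Compactness gives $u_1,\ldots,u_r\in Z$ and $\gamma>0$ such that
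$$\sum_i\big(\|x_0-y\|+\|y-u_i\|\big)\ge\sum_i\|x_0-u_i\|+\gamma\quad\text{for all }y\in Z.$$

Let sequence $i$ consist of $Z$ followed by $J$ pin cycles at $u_i$. Then $\mathrm{off}\le\sum_i\|x_0-u_i\|$. A path of bounded cost moves only $O(1/J)$ during some cycle, so by (8) it passes within $O(1/J)$ of $u_i$. For large $J$, therefore, $\mathrm{on}\ge\mathrm{off}+\gamma/2$.

Changing $Z$ by $\delta$ in Hausdorff distance, with the initial point and translation vectors fixed, changes $\mathrm{on}$ and $\mathrm{off}$ by at most $2\delta$ per request. So the test retains a gap of $\gamma/4$ in a neighborhood of $Z$. The compact sets of diameter one containing $0$ form a compact space. A finite subcover gives one $k$ that works for all of them. ∎

*The counterexample in Theorem 1.* Let $e$ be a spear vector. Let $\mathcal F$ consist of the $0/\infty$ indicators of translates of the segment $[0,e]$. This class violates Condition I.

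The convex function $\phi(t)=\|x-te\|$ satisfies $\max_\pm\phi(t\pm s)=\phi(t)+s$ for $s>0$. Its derivative is therefore $\pm1$ wherever it exists, and $\phi(t)=\phi(t^*)+|t-t^*|$ for some $t^*$. It follows that each requested segment is gated.

Let the learner always move to the gate of its current position. For every feasible path $u_t$ with $u_0=x_0$,
$$\|x_t-x_{t-1}\|+\|x_t-u_t\|=\|x_{t-1}-u_t\|\le\|x_{t-1}-u_{t-1}\|+\|u_t-u_{t-1}\|.$$
Summing over $t$ gives $\rho_1(\mathcal F)=1$. ∎

## B Proof of Theorem 3

Replacing $\tilde f$ by $f$ in a test cannot decrease $\mathrm{on}$, since $f\ge\tilde f$. It cannot increase $\mathrm{off}$, since replacing $x_t$ by the point $z_t$ attaining its envelope adds at most $2\|x_t-z_t\|$ to the movement. We may thus assume that $f$ is $2$-Lipschitz and non-convex.

**Step 1: equally good positions.** After a translation, $f(a)+f(-a)<2f(0)$ for some $a$. For $\tau\in[0,1]$, define
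$$\Phi_\tau(z,z')=f(z)+f(z')+(2-2\tau)\|z+z'\|.$$
Since $\Phi_0(z,z)\ge2f(0)$, no minimizer of $\Phi_0$ lies on the diagonal. By compactness of sublevel sets, the same holds for some $\tau>0$.

Fix this $\tau$ and a minimizer $(z,z')$. Put
$$o=\frac{z+z'}2,\qquad2\beta=f(z)+f(z'),\qquad f_\pm(x)=f(o\pm x).$$
Minimality and the triangle inequality give
$$f_+(x)+f_-(x')+2\|x-x'\|-2\beta\ \ge\ 2\tau\|x-x'\|\quad\text{for all }x,x'.\tag{11}$$
The set $A=\{x:f_+(x)+f_-(x)=2\beta\}$ is nonempty and compact, and $A=-A$. It does not contain $0$, since $(o,o)$ does not minimize $\Phi_\tau$.

**Step 2: long-run costs.** Call the pair of rounds $(f_+,f_-)$ a *period*. For $u\in A$, let $W_n(x,u)$ be the least cost of starting at $x$, serving $n$ periods and then moving to $u$, minus $2n\beta$.

Waiting at $u$ shows that $W_n$ is non-increasing in $n$. Summing half of (11) over consecutive rounds shows that $W_n\ge-\beta$. The limit $W$ is therefore finite and $1$-Lipschitz in each argument. For $y,u\in A$,
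$$W(x,u)\le W(x,y)+W(y,u),\qquad W(u,u)\le0,$$
$$W(y,u)+W(u,y)\ge2\tau\|y-u\|.\tag{12}$$
To obtain (12), join paths from $y$ to $u$ and back into a closed path, waiting one period at each endpoint. Then sum half of (11) around it.

**Step 3: no position suits every continuation.** Define
$$\Gamma(x,y,u)=W(x,y)+W(y,u)-W(x,u)\ge0.$$
Suppose that each $x\in\mathbb R^d$ has a point $G(x)\in A$ with $\Gamma(x,G(x),u)=0$ for all $u\in A$. By (12),
$$\Gamma(x,y,y')+\Gamma(x,y',y)\ge2\tau\|y-y'\|,$$
so this point is unique. The map $G$ has closed graph and takes values in a compact set, so it is continuous. For $x\in A$ we have $\Gamma(x,y,x)\ge2\tau\|x-y\|$, and hence $G(x)=x$.

By Brouwer's theorem, $-G$ has a fixed point $x$ in a ball containing $A$. Then $x\in A$ and $x=-G(x)=-x$, contradicting $0\notin A$.

So some $x_0$ has no such point. By compactness there are $u_1,\ldots,u_r\in A$ and $\gamma>0$ with
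$$\sum_i\Gamma(x_0,y,u_i)\ge\gamma\quad\text{for all }y\in A.\tag{13}$$

**Step 4: the test.** Instance $i$ starts at $x_0$ and consists of $2w$ periods followed by $J$ pin cycles of $f$ at $u_i$. Take $t_0=2w$. Write $P=4w\beta+2dJ\min f$. Then
$$\mathrm{off}\le rP+\sum_iW_{2w}(x_0,u_i).\tag{14}$$

Consider paths that agree through $t_0$ and have total cost at most $rP+\sum_iW(x_0,u_i)+\gamma$. Each path costs at least $P-\beta$, so each costs at most $P+O(1)$, uniformly in $w$ and $J$. Thus the left sides of (11), summed over its consecutive alternating rounds, total $O(1)$. Its cost in the pin cycles exceeds $2dJ\min f$ by $O(1)$.

In one of the first $w$ periods, the left side of (11) is consequently $O(1/w)$. The common position $x'$ at the end of that period satisfies $f_+(x')+f_-(x')\le2\beta+O(1/w)$. By compactness of sublevel sets, it is within $o(1)$ of some $y\in A$ as $w\to\infty$.

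Similarly, path $i$ has a pin cycle whose cost exceeds $2d\min f$ by $O(1/J)$. By compactness and (8), the path then passes within $o(1)$ of $u_i$ as $J\to\infty$.

Split each path at $x'$ and use $W_n\ge W$. By (13), the total cost is at least
$$rP+\sum_i\big(W(x_0,y)+W(y,u_i)\big)-o(1)\ \ge\ rP+\sum_iW(x_0,u_i)+\gamma-o(1).$$
Fix $J$ sufficiently large. Comparing with (14), we have $\mathrm{on}-\mathrm{off}\ge\gamma/2$ and $\mathrm{off}=O(w)$ for all large $w$. Inequality (2) proves the theorem for these $w$. Monotonicity of $\rho_w$ covers the remaining values, after decreasing $b$. ∎
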